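\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathptmx}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\toD}{\overset{D}{\longrightarrow}}

\begin{document}

\title{On proving the LAN property for {\it weak} changes in CHARN models\\ without a central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
We give a short proof of the theorem of Ngatchou-Wandji and Ltaifa on the local asymptotic normality (LAN) of CHARN models with {\it weak} changes in the mean. Contiguity is obtained first, from Jensen's inequality. The Gaussian limits of the central statistic, under the null hypothesis and under the local alternatives, then follow together from the fact that a likelihood ratio integrates to one. The proof uses no martingale, no central limit theorem and none of Le Cam's lemmas, and it needs only four of the seven original assumptions. The local power and the optimality of the associated tests are deduced.

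\vspace{.4cm}
\noindent{\bf Running headline.} A short proof of LAN for CHARN models

\section{Introduction}

The subject of this paper is the likelihood theory of {\it weak} changes, that is, changes of order $n^{-1/2}$, in the mean of a conditional heteroscedastic autoregressive nonlinear (CHARN) series of length $n$. The main theorem of \cite{NL}, its Theorem 1, states that the corresponding likelihoods are locally asymptotically normal. It yields an optimal test with an explicit local power, on which the detection strategies of that paper are built.

LAN goes back to \cite{LC} and has been established for many time series models. \cite{Sw} treats autoregressions with a regression trend. \cite{DKW} gives a general result covering models with time-varying location and scale. \cite{CL} considers nonlinear autoregressions, and \cite{HAW} gives abstract conditions for the quadratic expansion of a log-likelihood. The work of \cite{NL} is continued in \cite{SNK} for the conditional mean of piece-wise stationary CHARN models.

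The usual route has three stages. One expands the log-likelihood ratio. One applies a martingale central limit theorem to its linear term. Finally, one obtains contiguity and the limit under the alternatives from Le Cam's first and third lemmas. In \cite{NL}, most of the proof of Theorem 1 is spent on the second stage, in checking the martingale property, the conditional variances and the conditional Lindeberg condition required by Corollary 3.1 of \cite{HH}. Quoting the general results of \cite{Sw} or \cite{DKW} does not remove this stage, since their proofs rest on martingale central limit theorems too.

Here the order is reversed, and the second stage disappears. The Taylor formula that gives the expansion also bounds the Kullback--Leibler divergence, and this gives contiguity at once. After that, the moment generating function of the central statistic can be read from the expansion itself.

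Both ideas are classical. The principle that a quadratic log-likelihood with a non-random Hessian forces normality is Le Cam's; see Chapter 6 of \cite{LY}. The work closest to our argument is \cite{Ge}, whose Theorem 3.1 and Corollary 3.2 prove this principle by moment generating functions for exactly quadratic models. In the asymptotic versions given in these two references, contiguity is a hypothesis. The inequality by which we verify it is the elementary half of the variational formula for entropy of \cite{DV}. The Taylor expansion and the use of the ergodic theorem are as in \cite{NL}. Our contribution is to combine these into a proof that needs no other limit theory than the continuity theorem for moment generating functions.

Section 2 fixes the setting, and Section 3 states the results. Section 4 comments on the method. All the proofs are in Section 5, that of the main theorem being Subsection 5.1.

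\section{The testing problem}

\subsection{The notation}

For a positive differentiable density $f$, put
$$\phi=\phi_f=-\frac{f'}{f},\qquad I(f)=\int_{\R}\phi^2(x)f(x)\,dx .$$
In \cite{NL}, the definition of $\phi_f$ is printed without the minus sign. This is a misprint: Remark 2(ii) and Theorem 1 there require the sign, as the Gaussian case shows. We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes non-random constants that do not depend on $n$.

\subsection{The models and the assumptions}

Fix $k$ and $p$. Let $1=t_0<t_1<\dots<t_{k+1}=n$ and $B_j=[t_{j-1},t_j)$. The model is
\begin{equation}\label{mod}
X_t=T(Z_{t-1})+\gamma^\top\omega(t)+V(Z_{t-1})\varepsilon_t ,
\end{equation}
where $Z_t=(X_t,\dots,X_{t-p+1})^\top$, $\omega(t)=(\ind_{B_1}(t),\dots,\ind_{B_{k+1}}(t))^\top$, $\gamma\in\R^{k+1}$ and $\inf V>0$. Each $\varepsilon_t$ has density $f$ and is independent of the past. Given $\gamma_0,\beta\in\R^{k+1}$, the hypotheses are
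$$H_0:\gamma=\gamma_0,\qquad H^{(n)}_\beta:\gamma=\gamma_0+\beta/\sqrt n .$$
As in Remark 2(iii) of \cite{NL}, the likelihoods are those of $(\xi_0,X_1,\dots,X_n)$, where $\xi_0=(\varepsilon_0,Z_0)$, and the density $q_n$ of $\xi_0$ under $H_\beta^{(n)}$ converges almost everywhere to its density $q$ under $H_0$.

We use the following assumptions of \cite{NL}, with their original labels.
\begin{itemize}
\item[$(A_1)$] $f$ is differentiable, with mean $0$ and variance $1$.
\item[$(A_2)$] $\phi$ is defined and differentiable on $\R$ (so $f>0$), and $\phi'$ is Lipschitz with constant $c_\phi$.
\item[$(A_5)$] For each $j$, $t_j-t_{j-1}\to\infty$ and $(t_j-t_{j-1})/n\to\alpha_j$.
\item[$(A_6)$] Under $H_0$, for each $j$, the $Z_t$'s having all their indices in $B_j$ are distributed as consecutive terms of a fixed stationary ergodic sequence, with marginal distribution $F_j$.
\end{itemize}

\begin{remark}
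The other assumptions of \cite{NL} are $(A_3)$, that $f$ and $f'$ vanish at $\pm\infty$; $(A_4)$, that $\int|\phi|^3f<\infty$; and $(A_7)$, that $I(f)\int V^{-\ell}dF_j<\infty$ for $\ell\le3$. We do not assume them.
\end{remark}

\section{The theoretical results}

\subsection{The LAN theorem}

Let $\Lambda_n$ be the logarithm of the ratio of the likelihood under $H_\beta^{(n)}$ to that under $H_0$. Put
$$\varepsilon_t(\gamma)=\frac{X_t-T(Z_{t-1})-\gamma^\top\omega(t)}{V(Z_{t-1})},\qquad
\Delta_n=\frac1{\sqrt n}\sum_{t=1}^n\frac{\beta^\top\omega(t)}{V(Z_{t-1})}\,\phi[\varepsilon_t(\gamma_0)],$$
$$\mu=I(f)\sum_{j=1}^{k+1}\alpha_j\beta_j^2\int_{\R^p}\frac{dF_j(x)}{V^2(x)},\qquad \varpi=\sqrt\mu .$$
The next three statements are Theorem 1, Corollary 1 and Theorem 2 of \cite{NL}.

\begin{theorem}\label{th1}
Suppose $(A_1)$, $(A_2)$, $(A_5)$ and $(A_6)$, and let $\beta\in\R^{k+1}$. Then $\mu<\infty$ and, under $H_0$,
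$$\Lambda_n=\Delta_n-\frac\mu2+o_P(1),\qquad \Delta_n\toD\mathcal N(0,\mu).$$
\end{theorem}
\begin{proof}
See Subsection 5.1.
\end{proof}

\begin{corollary}\label{cr1}
Under the same assumptions, $H_0$ and $H_\beta^{(n)}$ are mutually contiguous, and $\Delta_n\toD\mathcal N(\mu,\mu)$ under $H_\beta^{(n)}$.
\end{corollary}
\begin{proof}
See Subsection 5.2.
\end{proof}

To standardize $\Delta_n$ one needs $\mu>0$. Let $\widehat\varpi_n$ be any estimator of $\varpi$ that is consistent under $H_0$. By (\ref{erg}) below, one may take the square root of
$$\widehat\mu_n=\frac{I(f)}n\sum_{t=1}^n\frac{[\beta^\top\omega(t)]^2}{V^2(Z_{t-1})}.$$
For $\alpha\in(0,1)$, the test rejects $H_0$ when $\mathcal T_n=\Delta_n/\widehat\varpi_n$ exceeds $z_\alpha$.

\begin{theorem}\label{th2}
Under the assumptions of Theorem \ref{th1}, with $\mu>0$:
\begin{itemize}
\item[(i)] $\mathcal T_n\toD\mathcal N(0,1)$ under $H_0$.
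\item[(ii)] The power of the test against $H_\beta^{(n)}$ tends to $1-\Phi(z_\alpha-\varpi)$.
\item[(iii)] The test is locally asymptotically optimal: any tests $\chi_n$ with $\limsup\E(\chi_n\mid H_0)\le\alpha$ satisfy $\limsup\E(\chi_n\mid H_\beta^{(n)})\le1-\Phi(z_\alpha-\varpi)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Subsection 5.3.
\end{proof}

\subsection{The parametric models}

Let now $T=T_{\rho_0}$ and $V=V_{\theta_0}$ belong to parametric families, and let $(\widehat\rho,\widehat\theta,\widehat\gamma)$ estimate $(\rho_0,\theta_0,\gamma_0)$. When $\gamma_0$ is known, take $\widehat\gamma=\gamma_0$. The estimators may use additional data, such as an independent training sample, whose conditional law given $(\xi_0,X_1,\dots,X_n)$ is the same under both hypotheses. Such data change neither the likelihood ratios nor the proofs. We assume:
\begin{itemize}
\item[$(B_0)$] $V_\theta(z)>\tau$ for all $\theta$ and $z$, for some $\tau>0$.
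\item[$(B_3')$] On some balls centred at $\rho_0$ and $\theta_0$, the maps $\rho\mapsto T_\rho(z)$ and $\theta\mapsto V_\theta(z)$ are differentiable with gradients of norm at most $\vartheta(z)$, where $\int\vartheta^2dF_j<\infty$ for each $j$.
\item[$(B_4')$] Under $H_0$, $d_n=\|\widehat\rho-\rho_0\|+\|\widehat\theta-\theta_0\|+\|\widehat\gamma-\gamma_0\|=o_P(n^{-1/2})$.
\end{itemize}

\begin{remark}
$(B_3')$ is weaker than $(B_3)$ of \cite{NL}. Theorems 3 and 4 of that paper use root-$N(n)$ consistent estimators with $n/N(n)\to0$, and these satisfy $(B_4')$. There $N(n)$ is also described as taken from $\{1,\dots,n\}$, which is incompatible with $n/N(n)\to0$. We keep the rate condition, which is the one used in their proofs. It cannot be relaxed to $O_P(n^{-1/2})$: if $T=0$, $V=1$, $f$ is Gaussian and $\widehat\gamma$ is the vector of block means, then substituting $\widehat\gamma$ for $\gamma_0$ makes $\Delta_n$ identically zero.
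\end{remark}

Let $\widetilde\Delta_n$ and $\widetilde\mu_n$ be $\Delta_n$ and $\widehat\mu_n$ computed at $(\widehat\rho,\widehat\theta,\widehat\gamma)$. With the reading just given, the next result contains Theorems 3 and 4 of \cite{NL}.

\begin{theorem}\label{th3}
Add $(B_0)$, $(B_3')$ and $(B_4')$ to the assumptions of Theorem \ref{th2}. Then its three conclusions hold for the statistic $\widetilde\Delta_n/\widetilde\mu_n^{1/2}$.
\end{theorem}
\begin{proof}
See Subsection 5.4.
\end{proof}

\section{Concluding remarks}

The proof embeds the two hypotheses in the whole line $\gamma_0+s\beta/\sqrt n$, $s\in\R$. If the likelihood ratios along this line were exactly $\exp(s\Delta_n-s^2\mu/2)$, their integrating to one would say that $\E e^{s\Delta_n}=e^{s^2\mu/2}$. They do have this form, up to a factor tending to one, on a single event that serves for every $s$. So it is enough that this event keeps a probability tending to one at each point of the line, which is what contiguity provides. The dependence in the series and the change locations enter only through one law of large numbers under $H_0$.

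The argument relies on two features of the setting of \cite{NL}: $\phi'$ is Lipschitz and $\inf V>0$. Together they give a non-random bound on the Taylor remainder. For noise densities that only have finite Fisher information, one should turn to the quadratic mean methods of \cite{DKW} and \cite{HAW}.

\section{Appendix: Proofs}

Apart from elementary analysis and probability, we use the ergodic theorem and the continuity theorem of \cite{Cu}: if $Y_n$ and $Y$ have finite moment generating functions and $\E e^{uY_n}\to\E e^{uY}$ for every real $u$, then $Y_n\toD Y$. From now on, $\varepsilon_t$ stands for $\varepsilon_t(\gamma_0)$.

\subsection{Proof of Theorem \ref{th1}}

We first record what the assumptions give. By $(A_2)$, $|\phi'(x)|\le C(1+|x|)$ and $|\phi(x)|\le C(1+x^2)$. So by $(A_1)$, $\phi'f$ and $f'=-\phi f$ are integrable. As $f+|f'|$ is integrable, it tends to $0$ along some sequences going to $-\infty$ and $+\infty$. Integrating $f'=-\phi f$ and $f''=(\phi^2-\phi')f$ between such points gives the usual identities
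\begin{equation}\label{id}
\int\phi f=0,\qquad\int\phi'f=I(f)<\infty .
\end{equation}
Next, if $\int|g|\,dF_j<\infty$ and $\int|v|f<\infty$, then in probability under $H_0$,
\begin{equation}\label{erg}
\frac1n\sum_{t\in B_j}g(Z_{t-1})v(\varepsilon_t)\longrightarrow\alpha_j\int g\,dF_j\int vf .
\end{equation}
Indeed, on $B_j$, $\varepsilon_t$ is a fixed function of $(Z_{t-1},Z_t)$ and is independent of $Z_{t-1}$. So by $(A_5)$ and $(A_6)$ the ergodic theorem applies once the first $p$ terms are removed. Those terms are $O_P(1)$, being fixed functions of $p$ new innovations and of $Z_{t_{j-1}-1}$, which is $Z_0$ or has law $F_{j-1}$.

\medskip
\noindent{\it Step 1: the expansion.}
Put $h_t=\beta^\top\omega(t)/[\sqrt n\,V(Z_{t-1})]$. Then $|h_t|\le b/\sqrt n$, with $b=\|\beta\|/\inf V$. For $s\in\R$, let $\PP_s$ be the law of the data when $\gamma=\gamma_0+s\beta/\sqrt n$ and $\xi_0$ has density $q$, and let $\E_s$ be its expectation; their dependence on $n$ is left implicit. Thus $\PP_0$ is the law under $H_0$. These laws are equivalent, and
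$$L_n(s):=\log\frac{d\PP_s}{d\PP_0}=\sum_{t=1}^n\log\frac{f(\varepsilon_t-sh_t)}{f(\varepsilon_t)} .$$
By $(A_2)$ and Taylor's formula, for all real $x$ and $h$,
\begin{equation}\label{tay}
\Big|\log\frac{f(x-h)}{f(x)}-h\phi(x)+\frac{h^2}2\phi'(x)\Big|\le c_\phi|h|^3 .
\end{equation}
Summing over $t$,
\begin{equation}\label{exp}
\Big|L_n(s)-s\Delta_n+\frac{s^2}2J_n\Big|\le\frac{c_\phi|sb|^3}{\sqrt n},\qquad J_n=\sum_{t=1}^nh_t^2\phi'(\varepsilon_t).
\end{equation}
By (\ref{id}), and (\ref{erg}) with $g=V^{-2}$ and $v=\phi'$, $J_n\to\mu<\infty$ in $\PP_0$-probability. Also, under $H_0$, $\Lambda_n-L_n(1)=\log[q_n(\xi_0)/q(\xi_0)]=o_P(1)$. Hence $\Lambda_n=\Delta_n-\mu/2+o_P(1)$.

\medskip
\noindent{\it Step 2: contiguity.}
Under $\PP_s$, the variable $\eta_t=\varepsilon_t-sh_t$ has density $f$ and is independent of $h_t$. Write $L_n(s)=-\sum_t\log[f(\eta_t+sh_t)/f(\eta_t)]$ and apply (\ref{tay}) with $x=\eta_t$, $h=-sh_t$. By (\ref{id}) the linear terms have mean zero, and
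$$\E_sL_n(s)\le K_s:=\tfrac12s^2b^2I(f)+c_\phi|sb|^3 .$$
For any event $A$ and any $\lambda>0$, Jensen's inequality then gives
$$\lambda\PP_s(A)-K_s\le\log\E_se^{\lambda\ind_A-L_n(s)}=\log\E_0e^{\lambda\ind_A}\le e^\lambda\PP_0(A).$$
So $\PP_0(A_n)\to0$ implies $\limsup\PP_s(A_n)\le K_s/\lambda$. As $\lambda$ is arbitrary,
\begin{equation}\label{con}
\PP_0(A_n)\to0\quad\Longrightarrow\quad\PP_s(A_n)\to0\ \text{ for every }s\in\R .
\end{equation}

\medskip
\noindent{\it Step 3: normality.}
Choose numbers $\delta_n\to0$ so slowly that $G_n=\{|J_n-\mu|\le\delta_n\}$ has $\PP_0(G_n)\to1$. By (\ref{con}), $\PP_s(G_n)\to1$ for every $s$. Fix $s,u\in\R$. On $G_n$, (\ref{exp}) gives
$$u\Delta_n+L_n(s)=L_n(s+u)+su\mu+u^2\mu/2+o(1),$$
where the error is bounded by a non-random sequence tending to $0$. Take exponentials and integrate over $G_n$ with respect to $\PP_0$:
$$\E_s\big[e^{u\Delta_n}\,\big|\,G_n\big]=e^{su\mu+u^2\mu/2+o(1)}\,\frac{\PP_{s+u}(G_n)}{\PP_s(G_n)}\longrightarrow e^{su\mu+u^2\mu/2}.$$
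The limit is the moment generating function of $\mathcal N(s\mu,\mu)$, also when $\mu=0$. By the continuity theorem, and since $\PP_s(G_n)\to1$,
\begin{equation}\label{lim}
\Delta_n\toD\mathcal N(s\mu,\mu)\quad\text{under }\PP_s,\ \text{for every }s\in\R .
\end{equation}
The case $s=0$ completes the proof.\ \rule{0.5em}{0.5em}

\subsection{Proof of Corollary \ref{cr1}}

The law under $H_\beta^{(n)}$ and $\PP_1$ have the same transitions. Their total variation distance is therefore $\frac12\int|q_n-q|=\int(q-q_n)^+$, which tends to $0$ by dominated convergence. So, here and below, $H_\beta^{(n)}$ may be replaced by $\PP_1$. The limit law and one direction of contiguity are (\ref{lim}) and (\ref{con}) with $s=1$. For the other direction, $L_n(1)$ is tight under $\PP_0$, and for any event $A$ and any $M$,
$$\PP_0(A)\le e^M\PP_1(A)+\PP_0(L_n(1)<-M).\quad\rule{0.5em}{0.5em}$$

\subsection{Proof of Theorem \ref{th2}}

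By (\ref{con}), $\widehat\varpi_n\to\varpi$ in $\PP_s$-probability. So by (\ref{lim}), $\mathcal T_n\toD\mathcal N(s\varpi,1)$ under $\PP_s$. The values $s=0$ and $s=1$ give (i) and (ii).

Part (iii) is the Neyman--Pearson argument. Let $a=\varpi z_\alpha-\mu/2$ and $R_n=\{L_n(1)>a\}$. Since $L_n(1)=\Delta_n-\mu/2+o_P(1)$ under both $\PP_0$ and $\PP_1$, (\ref{lim}) gives $\PP_0(R_n)\to\alpha$ and $\PP_1(R_n)\to1-\Phi(z_\alpha-\varpi)$. For any test $\chi_n$ with values in $[0,1]$, we have $(\chi_n-\ind_{R_n})(e^{L_n(1)}-e^a)\le0$. Taking $\E_0$,
$$\E_1\chi_n\le\PP_1(R_n)+e^a\,[\E_0\chi_n-\PP_0(R_n)],$$
and (iii) follows as $n\to\infty$.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{th3}}

As $\omega(n)=0$, only the indices $1\le t<n$ matter. Put $w_t=1+\vartheta(Z_{t-1})$. By (\ref{erg}),
$$W_n=\frac1n\sum_{t=1}^{n-1}w_t^2(1+\varepsilon_t^2)=O_P(1).$$
Hence $\max_t(d_nw_t)^2\le nd_n^2W_n=o_P(1)$. We may thus work on the event where the estimators lie in the balls of $(B_3')$ and $d_nw_t\le1$ for all $t<n$.

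Write $T_t,V_t$ for the values of $T_{\rho_0},V_{\theta_0}$ at $Z_{t-1}$, and $\widehat T_t,\widehat V_t,\widehat\varepsilon_t$ for the estimated quantities. By the mean value theorem, $|\widehat T_t-T_t|$ and $|\widehat V_t-V_t|$ are at most $d_n\vartheta(Z_{t-1})$. With $(B_0)$ this gives $|\widehat V_t^{-\ell}-V_t^{-\ell}|\le Cd_nw_t$ for $\ell=1,2$, and
$$|\widehat\varepsilon_t-\varepsilon_t|=\frac{\big|(V_t-\widehat V_t)\varepsilon_t+T_t-\widehat T_t+(\gamma_0-\widehat\gamma)^\top\omega(t)\big|}{\widehat V_t}\le\frac{d_nw_t(1+|\varepsilon_t|)}{\tau}.$$
Since $d_nw_t\le1$, we have $|\phi'|\le C(1+|\varepsilon_t|)$ between $\varepsilon_t$ and $\widehat\varepsilon_t$. Together with $|\phi(\varepsilon_t)|\le C(1+\varepsilon_t^2)$, this yields
$$\Big|\frac{\phi(\widehat\varepsilon_t)}{\widehat V_t}-\frac{\phi(\varepsilon_t)}{V_t}\Big|\le Cd_nw_t(1+\varepsilon_t^2).$$
Summing over $t$,
$$|\widetilde\Delta_n-\Delta_n|\le C\sqrt n\,d_nW_n,\qquad|\widetilde\mu_n-\widehat\mu_n|\le Cd_nW_n .$$
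Both bounds are $o_P(1)$ by $(B_4')$. So $\widetilde\Delta_n/\widetilde\mu_n^{1/2}=\Delta_n/\varpi+o_P(1)$ under $H_0$, and by contiguity under $H_\beta^{(n)}$. Parts (i) and (ii) follow from (\ref{lim}). The bound in Theorem \ref{th2}(iii) holds for all tests, including those that use the true parameters, and by (ii) the present test attains it.\ \rule{0.5em}{0.5em}

\end{document}
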